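# Crosstalk Cannot Increase the Wideband Capacity of the Chaotic-Cavity Optical MIMO Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the chaotic-cavity model of the optical MIMO channel, a Hermitian matrix $H$ describes crosstalk and a positive definite matrix $\Gamma$ describes mode-dependent loss. We restore the frequency to this model and ask whether crosstalk can raise the capacity. We assume identical leads, frequency-independent $H$ and $\Gamma$, white receiver noise, and a total power that may be spread over all frequencies. The answer is then no. For every $H$, the water-filling capacity lies between that of the uncoupled fiber and that of a fiber with uniform loss of the same mean, and both bounds are sharp. The upper bound follows from a new sum rule for the singular values of the resolvent. The same rule determines exactly which smooth, decaying figures of merit crosstalk can never improve. Rates of finite constellations are not among them. We also prove that the frequency-integrated mutual information of a white input decreases strictly as $H$ is scaled up, unless $H$ commutes with $\Gamma$.

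## I. Introduction

The traffic carried by optical networks is approaching the limits of single-mode fiber. Space division multiplexing meets this growth by sending signals through many modes or cores of one fiber. These channels exchange power, which is called crosstalk, and they are attenuated unequally, which is called mode-dependent loss (MDL). A designer can suppress crosstalk or introduce it on purpose, so it matters whether it helps. In concatenated amplified links, strong coupling slows the accumulation of MDL [2] and is usually regarded as beneficial.

Karadimitrakis, Moustakas, Hafermann and Mueller [1] described both effects by treating the fiber as a chaotic cavity. Their channel matrix is a resolvent, and one parameter takes it from zero to strong mixing. They computed the mean and variance of the mutual information at a single frequency by the replica method. At a single frequency crosstalk can act in either direction, since it may move a resonance towards the carrier or away from it.

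In this paper we count all frequencies. Two effects then compete. Crosstalk averages the losses of the modes, which lowers the capacity. It also makes the resonances non-orthogonal, which raises it. The second effect was studied, for a packet-based rate in linear networks, by Baggio et al. [3]. We show that it never outweighs the first for the Shannon capacity, although it can for other measures of performance.

Water-filling over the resonances of a chamber was studied in [4], and capacity bounds from geometric sum rules in [5]. Two special cases of our upper bound are classical or elementary. The bound on the integrated gain follows from Bernstein's inequality for traces of matrix exponentials [6], and the bound for a white input is a short estimate for a Riccati equation. Neither controls an optimized input. To our knowledge, the capacity bound, the classification of figures of merit and the monotonicity theorem are new.

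Several of our methods have precedents. Dropping a nonnegative term from a trace formula is the idea behind the sharp Lieb–Thirring inequality of Laptev and Weidl [7]. Our monotonicity proof compares a problem with its adjoint, as Liu and Lou [8] do for principal eigenvalues with incompressible drift. Their hypothesis is not available here, because crosstalk does not in general preserve the equilibrium law of the uncoupled system. We use instead the balanced coordinates of Jonckheere and Silverman [9]. Proposition 4 adapts an argument of Harrell and Stubbe [10], [11].

Section II describes the channel and states the results. Section III contains the proofs, Section IV evaluates a two-mode example, and Section V concludes.

### A. Notation

*1) Matrices.* The superscript $\dagger$ denotes the conjugate transpose, $V^{-\dagger}=(V^{-1})^\dagger$, and $I$ is the identity. We write $X>0$ for a positive definite matrix. Singular values are listed in increasing order.

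*2) Functions and integrals.* We put $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. Logarithms are natural. Integrals over $\omega$ run over $\mathbb R$ unless limits are shown.

## II. Channel Description

The fiber has $N$ modes. Its Hamiltonian $H$ is Hermitian and its loss matrix satisfies $\Gamma>0$. In [1], $H=H_0+\gamma G$, where $H_0$ and $\Gamma$ are diagonal, $G$ is Gaussian and $\gamma$ sets the crosstalk strength. With identical leads, the channel matrix is a constant multiple of $(H+i\Gamma)^{-1}$. We absorb the constant into the signal power.

We model a detuning $\omega$ from the carrier by replacing $H$ with $H-\omega I$. The channel then has the same singular values as $T_\omega^{-1}$, where

$$T_\omega=\Gamma+i(H-\omega I).\tag{1}$$

The matrix $T_\omega^{-1}$ is the transfer function of the coupled-mode system

$$\frac{da}{dt}=-(\Gamma+iH)a+x,\qquad y=a+z,\tag{2}$$

where $z$ is complex white Gaussian noise of unit spectral density. Let $s_j(\omega)$ be the singular values of $T_\omega$. They are at least the smallest eigenvalue of $\Gamma$, and their squares are the eigenvalues of

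$$T_\omega^\dagger T_\omega=(H-\omega I)^2+\Gamma^2+i[\Gamma,H].\tag{3}$$

The analysis in [1] omits the commutator in (3). We keep it, and we call the channel obtained by omitting it the *reduced model*.

### A. Statement of Problem

For a function $\phi$ on $(0,\infty)$, define the figure of merit and its one-mode value by

$$J_\phi(\Gamma,H)=\frac1{2\pi}\int\sum_{j=1}^N\phi(s_j(\omega))\,d\omega,\qquad 
\hat\phi(x)=\frac1{2\pi}\int\phi\big(\sqrt{x^2+\omega^2}\big)\,d\omega.\tag{4}$$

If $H$ commutes with $\Gamma$, then $J_\phi(\Gamma,H)=\operatorname{Tr}\hat\phi(\Gamma)$. The uncoupled fiber of [1] may therefore be represented by $H=0$.

The mutual information rate of a white Gaussian input of spectral density $\rho>0$ is

$$\mathcal I_\rho(\Gamma,H)=\frac1{2\pi}\int\log\det\big(I+\rho\,(T_\omega^\dagger T_\omega)^{-1}\big)\,d\omega.\tag{5}$$

The capacity $C_P(\Gamma,H)$ is the largest mutual information rate over input spectral densities of total power $P>0$, with the channel known at both ends. It is attained by water-filling [12]. The $j$th singular direction receives power $(\lambda-s_j(\omega)^2)_+$, and the water level $\lambda$ is fixed by $P$. Equivalently,

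$$C_P(\Gamma,H)=\min_{\lambda>0}\big\{J_{\psi_\lambda}(\Gamma,H)+P/\lambda\big\},\tag{6}$$

where the minimum is attained at the water level and

$$\psi_\lambda(s)=\max_{p\ge0}\Big[\log\Big(1+\frac p{s^2}\Big)-\frac p\lambda\Big]
=\Big(\log\frac{\lambda}{s^2}-1+\frac{s^2}\lambda\Big)\mathbf 1_{\{s^2<\lambda\}}.\tag{7}$$

We ask how these quantities depend on $H$ when $\Gamma$ is fixed.

### B. Results

Let $\bar\Gamma=N^{-1}\operatorname{Tr}\Gamma$ be the mean loss.

**Theorem 1.** *Let $\Gamma>0$ and $P>0$.*

*(a) For every Hermitian $H$,*

$$C_P(\bar\Gamma I,0)\le C_P(\Gamma,H)\le C_P(\Gamma,0).\tag{8}$$

*(b) Let $\lambda_0$ be the water level of the uncoupled fiber. The upper bound is attained if and only if $H$ leaves invariant each eigenspace of $\Gamma$ with eigenvalue below $\sqrt{\lambda_0}$.*

*(c) The lower bound is the infimum over $H$. If $H_0$ is Hermitian and $G$ is drawn from the Gaussian Unitary Ensemble (GUE), then*

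$$0\le \mathbb E\lim_{\gamma\to\infty}C_P(\Gamma,H_0+\gamma G)-C_P(\bar\Gamma I,0)\le\frac{2\operatorname{Tr}(\Gamma-\bar\Gamma I)^2}{\pi\bar\Gamma\,(N+1)}.\tag{9}$$

The right side of (9) is bounded in $N$ when the losses lie in a fixed compact subinterval of $(0,\infty)$. Strong chaotic mixing is then within an additive constant of the worst possible coupling.

The upper bound comes from an inequality for the functions

$$\tau_\ell(s)=4\int_s^\ell\frac{\sqrt{\ell^2-r^2}}r\,dr
=4\Big(\ell\operatorname{arccosh}\frac\ell s-\sqrt{\ell^2-s^2}\Big),\qquad 0<s\le\ell,\tag{10}$$

extended by zero for $s>\ell$.

**Theorem 2.** *(a) For every $\Gamma>0$, every Hermitian $H$ and every $\ell>0$,*

$$J_{\tau_\ell}(\Gamma,H)\le J_{\tau_\ell}(\Gamma,0)=\operatorname{Tr}(\ell I-\Gamma)_+^2 .\tag{11}$$

*(b) Let $\phi\in C^1(0,\infty)$ be real, with $|\phi(s)|+s|\phi'(s)|=O(s^{-1-\epsilon})$ as $s\to\infty$ for some $\epsilon>0$. Then $J_\phi(\Gamma,H)\le J_\phi(\Gamma,0)$ holds for all $N$, all $\Gamma>0$ and all Hermitian $H$ if and only if $\hat\phi'$ is concave. Otherwise it fails for some two-mode $\Gamma$ and arbitrarily small $H$. It fails in this way for every such $\phi$ that is bounded and not identically zero.*

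For example, $\phi(s)=s^{-p}$ with $p>1$ gives the sharp Schatten norm bound

$$\int\|T_\omega^{-1}\|_p^p\,d\omega\le \operatorname{Tr}\Gamma^{1-p}\int(1+\omega^2)^{-p/2}d\omega .$$

In the other direction, send a fixed constellation of finitely many (at least two) equiprobable points with equal power in every singular direction at every frequency. Then $\phi(s)$ is its mutual information at signal-to-noise ratio $\rho/s^2$. This function is bounded. It meets the hypothesis of (b), because the derivative of the mutual information in the signal-to-noise ratio is the minimum mean-square error [13], which is bounded and continuous. For a suitable two-mode fiber, weak crosstalk therefore strictly *increases* this rate.

**Theorem 3.** *Let $\Gamma>0$, let $\rho>0$, and let $G$ be Hermitian with $[\Gamma,G]\ne0$. Then $\mathcal I_\rho(\Gamma,\gamma G)$ is strictly decreasing in $\gamma\ge0$.*

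In the notation of [1], this covers $H_0\propto I$ and every non-commuting realization of $G$. Section IV shows that the restriction on $H_0$ cannot simply be dropped.

**Proposition 4.** *In the reduced model, $C_P$ and $\mathcal I_\rho$ are at most their values in the model (1). For $H=\gamma G$, both are nonincreasing in $\gamma\ge0$.*

Finally, let $H(t)$ in (2) be bounded, measurable, Hermitian and periodic with period $2\pi/\Omega$. The Floquet decomposition replaces $T_\omega$ by

$$D_\omega=d/dt+\Gamma+i(H(t)-\omega I),\qquad 0\le\omega<\Omega,$$

acting on periodic functions. Define $C_P$ by (6), with $J_\phi=\frac1{2\pi}\int_0^\Omega\sum_j\phi(s_j(D_\omega))\,d\omega$.

**Corollary 5.** *The bound $C_P\le C_P(\Gamma,0)$ holds for every such $H(t)$.*

## III. Analysis

We first express the mutual information through a Riccati equation and derive the sum rule. We then prove Theorem 2, deduce Theorem 1, and turn to monotonicity.

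### A. The Riccati Equation

Put $T=\Gamma+iH$. For any square matrix $T$ and any $\eta>0$, the equation

$$T^\dagger Y+YT=\eta(I-Y^2)\tag{12}$$

has a unique solution $Y>0$ [14]. If $Yv=\xi v$ with $\|v\|=1$, then $2\xi\,v^\dagger\Gamma v=\eta(1-\xi^2)$. Hence $Y<I$.

By (12),

$$(T_\omega+\eta Y)^\dagger(T_\omega+\eta Y)=T_\omega^\dagger T_\omega+\eta^2I.$$

Both $T$ and $T+\eta Y$ have their eigenvalues in the open right half-plane. Identity 1 of the Appendix therefore gives

$$\mathcal I_{\eta^2}(\Gamma,H)=\eta\operatorname{Tr}Y\le N\eta.\tag{13}$$

### B. The Sum Rule

Let

$$\mu(s)=\frac1{2\pi}\int\#\{j:s_j(\omega)\le s\}\,d\omega,$$

so that $J_\phi=\int\phi\,d\mu$. The function $\mu$ vanishes near zero and grows at most linearly. It is continuous, since $\det(T_\omega^\dagger T_\omega-s^2I)$ is a monic polynomial in $\omega$ and has finitely many zeros.

We continue the mutual information to complex signal amplitudes by setting

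$$m(\eta)=\operatorname{Tr}\Gamma+\int\log(1+\eta^2/s^2)\,d\mu(s),\qquad\operatorname{Re}\eta>0,\tag{14}$$

with the principal logarithm. This function is analytic, and it extends analytically to a neighborhood of zero with $m(0)=\operatorname{Tr}\Gamma$.

*1) Boundary values.* Let $a_1(\eta),\dots,a_{2N}(\eta)$ be the roots of the polynomial that equals $\det(T_\omega^\dagger T_\omega+\eta^2I)$ for real $\omega$. At $\eta=0$ they are $\operatorname{Im}\zeta_j\pm i\operatorname{Re}\zeta_j$, where the $\zeta_j$ are the eigenvalues of $T$. Thus $\sum_k|\operatorname{Im}a_k(0)|=2\operatorname{Tr}\Gamma$, and Identity 1 gives

$$\operatorname{Re}m(\eta)=\frac12\sum_k|\operatorname{Im}a_k(\eta)|.$$

The right side is nonnegative and continuous on $\mathbb C$.

As $\eta\to is_0$ from the right, with $s_0>0$, the argument of $1+\eta^2/s^2$ tends to $\pi$ for $s<s_0$ and to $0$ for $s>s_0$. It is bounded by a constant times $\min(1,s^{-2})$. By dominated convergence and conjugate symmetry, $m$ extends continuously to $\operatorname{Re}\eta\ge0$, with

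$$m(\pm is)=\nu(s)\pm i\pi\mu(s),\qquad \nu(s):=\frac12\sum_k|\operatorname{Im}a_k(is)|\ge0.\tag{15}$$

*2) Behavior at infinity.* Write (12) as $Y^2=I-\eta^{-1}(T^\dagger Y+YT)$. For large complex $\eta$, the implicit function theorem gives a unique solution near $I$, analytic in $1/\eta$. Comparing coefficients,

$$Y=I-\Gamma/\eta+Y_2/\eta^2+O(|\eta|^{-3}),\qquad 2Y_2+\Gamma^2=T^\dagger\Gamma+\Gamma T .$$

In particular, $\operatorname{Tr}Y_2=\frac12\operatorname{Tr}\Gamma^2$. For large positive $\eta$ this solution is Hermitian by uniqueness, so it is the positive definite one. By (13) and analytic continuation,

$$m(\eta)=N\eta+\frac{\operatorname{Tr}\Gamma^2}{2\eta}+O(|\eta|^{-2}),\qquad\operatorname{Re}\eta\ge0.\tag{16}$$

*3) Contour integration.* Fix $\ell>0$ and put $w(\eta)=m(\eta)\sqrt{\ell^2+\eta^2}/\eta$, with the principal root. Near zero, $w=\ell\operatorname{Tr}\Gamma/\eta+O(1)$. Near infinity,

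$$w=N\eta+\frac{\operatorname{Tr}\Gamma^2+N\ell^2}{2\eta}+O(|\eta|^{-2}).$$

Integrate $w$ around the half-annulus $\{\delta<|\eta|<R,\ \operatorname{Re}\eta>0\}$. The term $N\eta$ integrates to zero over the large arc. As $\delta\to0$ and $R\to\infty$, the two arcs together give $\frac{i\pi}2\operatorname{Tr}(\ell I-\Gamma)^2$. The imaginary axis gives $-2i\int_0^\infty\operatorname{Re}w(is)\,ds$.

By (15), $\operatorname{Re}w(is)$ equals $\pi\mu(s)\sqrt{\ell^2-s^2}/s$ for $s<\ell$ and $\nu(s)\sqrt{s^2-\ell^2}/s$ for $s>\ell$. By (10), $J_{\tau_\ell}=4\int_0^\ell\mu(s)\sqrt{\ell^2-s^2}\,ds/s$. Cauchy's theorem now yields the sum rule

$$\boxed{\,J_{\tau_\ell}(\Gamma,H)+\frac4\pi\int_\ell^\infty\nu(s)\frac{\sqrt{s^2-\ell^2}}s\,ds=\operatorname{Tr}(\ell I-\Gamma)^2 .\,}\tag{17}$$

Its right side does not depend on $H$.

For one mode with loss $x\le\ell$, we have $\nu(s)=0$ for $s\ge\ell$. For $x>\ell$, clearly $\hat\tau_\ell(x)=0$. Hence $\hat\tau_\ell(x)=(\ell-x)_+^2$, which is the equality in (11).

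### C. Proof of Theorem 2

*1) Removing the losses above $\ell$.* The sum rule proves (11) when $\Gamma\le\ell I$. In general, put $E=(\Gamma-\ell I)_+$ and $\Gamma_1=\Gamma-E>0$. We give the excess loss $E$ a complex coefficient and define

$$u(z)=J_{\tau_\ell}\big(\Gamma_1+(\operatorname{Re}z)E,\ H+(\operatorname{Im}z)E\big),\qquad\operatorname{Re}z\ge0 .$$

The corresponding matrix $T_\omega(z)=\Gamma_1+zE+i(H-\omega I)$ is invertible and holomorphic in $z$. For $r>0$,

$$\sum_j\log_+\frac r{s_j(T_\omega(z))}=\max_{0\le k\le N}\log\big\|\wedge^k\big(r\,T_\omega(z)^{-1}\big)\big\| .$$

The logarithm of the norm of a holomorphic matrix function is subharmonic, so this expression is subharmonic in $z$. By Identity 2, $\tau_\ell$ is a positive mixture of the functions $\log_+(r/s)$. For $z$ in a compact set, only a bounded range of $\omega$ contributes to $u$. Hence $u$ is continuous on the closed half-plane and subharmonic inside it.

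The function $u$ is also bounded. Indeed,

$$\tau_\ell(s)\le4\ell\log_+(\ell/s)\le2\ell\log(1+\ell^2/s^2),$$

so (13) gives $0\le u\le2N\ell^2$.

On the imaginary axis the loss matrix is $\Gamma_1$, and the excess loss has become part of the Hamiltonian. There (17) gives

$$u\le\operatorname{Tr}(\ell I-\Gamma_1)^2=\operatorname{Tr}(\ell I-\Gamma)_+^2.$$

By the Phragmén–Lindelöf principle, a bounded subharmonic function on a half-plane, continuous up to the boundary, is at most the supremum of its boundary values. Taking $z=1$ proves (a).

*2) Sufficiency in (b).* Let $f=\hat\phi$. The hypotheses give $f\in C^1$, and both $f$ and $f'$ tend to zero at infinity. If $f'$ is concave, then $-f'$ is convex and tends to zero. Thus $-f'(x)=2\int(\ell-x)_+\,d\beta(\ell)$ for a positive measure $\beta$ on $(0,\infty)$, and

$$f(x)=\int(\ell-x)_+^2\,d\beta(\ell).$$

By Tonelli's theorem, $\phi_1=\int\tau_\ell\,d\beta(\ell)$ satisfies $\hat\phi_1=f$. Identity 3 gives $\phi_1=\phi$ almost everywhere. Since $\phi_1$ is monotone and $\phi$ is continuous, they agree everywhere. Integrating (11) against $\beta$ proves the inequality.

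Moreover, $\tau_\ell(s)\to\infty$ as $s\to0$. So if $f'$ is concave, $\phi$ is either zero or unbounded.

*3) Necessity in (b).* For $a>d>0$ and real $h$, take

$$\Gamma=\begin{pmatrix}a+d&0\\0&a-d\end{pmatrix},\qquad H=\begin{pmatrix}0&h\\h&0\end{pmatrix}.\tag{18}$$

The eigenvalues of (3) are

$$y_\pm=a^2+d^2+h^2+\omega^2\pm2\sqrt{a^2d^2+h^2(\omega^2+d^2)} .\tag{19}$$

Put $x_\pm=a\pm d$ and $F(y)=\phi(\sqrt y)$. At $h=0$,

$$y_\pm=x_\pm^2+\omega^2,\qquad \frac{\partial y_\pm}{\partial(h^2)}=\frac{x_\pm}a\pm\frac{\omega^2}{ad}.$$

Uniformly for small $h$, we have $F'(y_\pm)\,\partial y_\pm/\partial(h^2)=O((1+|\omega|)^{-1-\epsilon})$. We may therefore differentiate under the integral. Differentiation of (4) and an integration by parts give

$$\frac1{2\pi}\int F'(x^2+\omega^2)\,d\omega=\frac{f'(x)}{2x},\qquad
\frac1{2\pi}\int\omega^2F'(x^2+\omega^2)\,d\omega=-\frac{f(x)}2 .$$

It follows that

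$$\frac{dJ_\phi}{d(h^2)}\Big|_{h=0}=\frac1a\left[\frac{f'(x_+)+f'(x_-)}2-\frac1{x_+-x_-}\int_{x_-}^{x_+}f'(x)\,dx\right].\tag{20}$$

If the continuous function $f'$ is not concave, it lies strictly below its chord on some interval $(x_-,x_+)$ with $x_->0$. For that interval (20) is positive. Together with the last sentence of step 2, this completes the proof. ∎

### D. Proof of Theorem 1

*1) Upper bound.* By Identity 2, $\psi_\lambda$ is a mixture of the $\tau_\ell$ with a positive density on $0<\ell<\sqrt\lambda$. Hence (6) and (11) give

$$C_P(\Gamma,H)\le J_{\psi_{\lambda_0}}(\Gamma,H)+\frac P{\lambda_0}\le J_{\psi_{\lambda_0}}(\Gamma,0)+\frac P{\lambda_0}=C_P(\Gamma,0).$$

*2) Equality.* Suppose that equality holds. By continuity in $\ell$, (11) is then an equality for all $\ell\le\sqrt{\lambda_0}$.

Let $x$ be the smallest eigenvalue of $\Gamma$, and suppose $x<\sqrt{\lambda_0}$. Then $J_{\tau_\ell}(\Gamma,H)>0$ for every $\ell>x$, so $\min_\omega s_1(\omega)\le x$. For some $\omega$ and some unit vector $v$,

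$$x\ge\|T_\omega v\|\ge\operatorname{Re}v^\dagger T_\omega v=v^\dagger\Gamma v\ge x .$$

This forces $\Gamma v=xv$ and $T_\omega v=xv$, and hence $Hv=\omega v$. The common eigenvector $v$ contributes equally to both sides of (11), so equality persists on $v^\perp$. By induction, each eigenspace of $\Gamma$ with eigenvalue below $\sqrt{\lambda_0}$ is spanned by eigenvectors of $H$.

Conversely, suppose that these eigenspaces are invariant. On their sum, $H$ commutes with $\Gamma$. On its orthogonal complement, all singular values are at least $\sqrt{\lambda_0}$ and receive no power at that level. The water level and the capacity are therefore those of the uncoupled fiber.

*3) Lower bound.* Identity 2 and $\hat\tau_\ell(x)=(\ell-x)_+^2$ give

$$\hat\psi_\lambda''(x)=\frac4{\pi\lambda}\sqrt{(\lambda-x^2)_+}\,.\tag{21}$$

In particular, $\hat\psi_\lambda$ is convex.

Weyl's theorem [15] states that the logarithms of the singular values of an invertible matrix majorize the logarithms of the moduli of its eigenvalues. The function $\psi_\lambda$ is convex in $\log s$, so

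$$\sum_j\psi_\lambda(s_j(\omega))\ge\sum_j\psi_\lambda(|\zeta_j-i\omega|).$$

We integrate over $\omega$ and use $\sum_j\operatorname{Re}\zeta_j=N\bar\Gamma$. This gives

$$J_{\psi_\lambda}(\Gamma,H)\ge\sum_j\hat\psi_\lambda(\operatorname{Re}\zeta_j)\ge N\hat\psi_\lambda(\bar\Gamma),$$

and (6) yields the lower bound.

*4) Strong crosstalk.* Let $G$ have distinct eigenvalues and orthonormal eigenvectors $u_j$, and put $x_j=u_j^\dagger\Gamma u_j$. Apply perturbation theory to

$$T=i\gamma\big(G+\gamma^{-1}(H_0-i\Gamma)\big).$$

As $\gamma\to\infty$, this matrix is diagonalized by a matrix that tends to a unitary one, and $\operatorname{Re}\zeta_j\to x_j$. Uniformly in $\omega$, the singular values of $T_\omega$ are thus within a factor $\kappa\to1$ of the ordered numbers $|x_j+i(\operatorname{Im}\zeta_j-\omega)|$.

The capacity therefore lies between $C_{P/\kappa^2}$ and $C_{\kappa^2P}$ of the uncoupled fiber with losses $x_j$. Capacity is concave, hence continuous, in $P>0$. So

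$$\lim_{\gamma\to\infty}C_P(\Gamma,H_0+\gamma G)=C_P(\operatorname{diag}(x_j),0).\tag{22}$$

If the $u_j$ form the discrete Fourier basis relative to an eigenbasis of $\Gamma$, then all $x_j$ equal $\bar\Gamma$. The lower bound is therefore the infimum.

For the GUE, the eigenvalues are distinct almost surely and each $u_j$ is uniform on the unit sphere, up to phase. Then

$$\mathbb E\,x_j=\bar\Gamma,\qquad \operatorname{var}x_j=\frac{\operatorname{Tr}(\Gamma-\bar\Gamma I)^2}{N(N+1)} .$$

Bound (22) by (6), taking for $\lambda$ the water level of the uniform fiber. This level exceeds $\bar\Gamma^2$, so (21) gives $\hat\psi_\lambda''\le4/(\pi\bar\Gamma)$. Taylor's formula about $\bar\Gamma$ now gives (9). ∎

### E. Proof of Theorem 3

Fix $\gamma>0$, and put $\eta=\sqrt\rho$ and $T=\Gamma+i\gamma G$. A dot denotes $\gamma\,d/d\gamma$, so $\dot T=T-\Gamma$. Let $Y>0$ solve (12), and let $X>0$ solve the adjoint equation

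$$TX+XT^\dagger=\eta(I-X^2).\tag{23}$$

*1) Calculation of the derivative.* The matrix $M=T+\eta Y$ has positive definite Hermitian part, so the linearization of (12) is invertible. Hence $Y$ is differentiable in $\gamma$, and

$$M^\dagger\dot Y+\dot YM=-(\dot T^\dagger Y+Y\dot T).$$

Put $Z=(X^{-1}+Y)^{-1}$. Multiplying (23) by $X^{-1}$ on both sides and adding (12), we find $Z^{-1}M+M^\dagger Z^{-1}=\eta Z^{-2}$. Equivalently, $MZ+ZM^\dagger=\eta I$. By (13),

$$\dot{\mathcal I}_\rho=\operatorname{Tr}\big[Z(M^\dagger\dot Y+\dot YM)\big]=2\operatorname{Re}\operatorname{Tr}\big[ZY(\Gamma-T)\big].\tag{24}$$

*2) Balanced coordinates.* Write $X^{1/2}YX^{1/2}=W\Sigma^2W^\dagger$, with $W$ unitary and $\Sigma=\operatorname{diag}(\sigma_j)>0$. For $V=X^{1/2}W\Sigma^{-1/2}$,

$$X=V\Sigma V^\dagger,\qquad Y=V^{-\dagger}\Sigma V^{-1},\qquad ZY=V\Lambda V^{-1},$$

where $\Lambda=\operatorname{diag}(\sigma_jn_j)$ and $n_j=\sigma_j/(1+\sigma_j^2)$.

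Write $V^{-1}TV=A+B$, with $A$ Hermitian and $B$ skew-Hermitian. Put $Q=V^\dagger V$ and $Q^\pm=(Q\pm Q^{-1})/2$. Then

$$Q^+\ge I,\qquad (Q^-)^2=(Q^+)^2-I.$$

Equations (23) and (12) become

$$(A+B)\Sigma+\Sigma(A-B)=\eta(Q^{-1}-\Sigma Q\Sigma),$$

$$(A-B)\Sigma+\Sigma(A+B)=\eta(Q-\Sigma Q^{-1}\Sigma).$$

Their sum and difference give

$$(\sigma_j+\sigma_k)A_{jk}=\eta(1-\sigma_j\sigma_k)Q^+_{jk},\qquad
(\sigma_j-\sigma_k)B_{jk}=\eta(1+\sigma_j\sigma_k)Q^-_{jk}.\tag{25}$$

*3) Sign of the derivative.* Since $\Gamma>0$ and $\Lambda>0$,

$$\operatorname{Tr}\big[\Gamma(V-V^{-\dagger})\Lambda(V-V^{-\dagger})^\dagger\big]\ge0.$$

We expand this and use that $\Gamma$ is the Hermitian part of $T$:

$$\begin{aligned}
2\operatorname{Re}\operatorname{Tr}[\Gamma V\Lambda V^{-1}]
&\le\operatorname{Tr}[\Lambda V^\dagger\Gamma V]+\operatorname{Tr}[\Lambda V^{-1}\Gamma V^{-\dagger}]\\
&=\operatorname{Re}\operatorname{Tr}\big[\Lambda Q(A+B)+\Lambda Q^{-1}(A-B)\big]\\
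&=2\operatorname{Re}\operatorname{Tr}\big[\Lambda(Q^+A+Q^-B)\big].
\end{aligned}$$

By (24), it follows that

$$\tfrac12\dot{\mathcal I}_\rho\le\operatorname{Re}\operatorname{Tr}[\Lambda Q^+A]+\operatorname{Re}\operatorname{Tr}[\Lambda Q^-B]-\operatorname{Tr}[\Lambda A].\tag{26}$$

Let $c_j=Q^+_{jj}\ge1$. The first relation in (25) gives

$$\operatorname{Tr}[\Lambda Q^+A]=\eta\sum_{j,k}n_j\frac{\sigma_j(1-\sigma_j\sigma_k)}{\sigma_j+\sigma_k}|Q^+_{jk}|^2,\qquad
\operatorname{Tr}[\Lambda A]=\eta\sum_jn_j\frac{1-\sigma_j^2}2c_j .$$

Multiplying the second relation by $(\sigma_j+\sigma_k)/[(1+\sigma_j^2)(1+\sigma_k^2)]$ gives

$$(\Lambda_{jj}-\Lambda_{kk})B_{jk}=\eta(n_j+n_k)Q^-_{jk}.$$

Consequently,

$$\begin{aligned}
\operatorname{Re}\operatorname{Tr}[\Lambda Q^-B]&=\tfrac12\operatorname{Tr}\big[Q^-(B\Lambda-\Lambda B)\big]
=-\eta\sum_{j,k}n_j|Q^-_{jk}|^2\\
&=\eta\sum_jn_j\Big(1-\sum_k|Q^+_{jk}|^2\Big).
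\end{aligned}$$

We insert these three expressions into (26) and then discard the terms with $k\ne j$:

$$\begin{aligned}
\frac{\dot{\mathcal I}_\rho}{2\eta}
&\le\sum_jn_j\Big[1-\frac{1-\sigma_j^2}2c_j-\sum_k\frac{\sigma_k(1+\sigma_j^2)}{\sigma_j+\sigma_k}|Q^+_{jk}|^2\Big]\\
&\le-\sum_jn_j(c_j-1)\Big(1+\frac{1+\sigma_j^2}2c_j\Big)\le0 .
\end{aligned}$$

If $\dot{\mathcal I}_\rho=0$, then every $c_j$ equals $1$. Since $Q^+\ge I$, this forces $Q=I$, so $V$ is unitary. By (25), $A$ is then a function of $\Sigma$, and $B$ commutes with $\Sigma$. Hence $[A,B]=0$, which means $[\Gamma,G]=0$. Under our hypothesis, the derivative is therefore negative at every $\gamma>0$. ∎

### F. Proof of Proposition 4

Let $F(y)$ be $\log(1+\rho/y)$ or $\psi_\lambda(\sqrt y)$. In both cases $F$ is $C^1$ and convex, and $F'$ is concave. At infinity, $F=O(y^{-1})$ and $F'=O(y^{-2})$.

Put $K=H-\omega I$ and $L=K^2+\Gamma^2$. Since $L=\frac12(T_\omega^\dagger T_\omega+T_\omega T_\omega^\dagger)$, convexity of $\operatorname{Tr}F$ gives $\operatorname{Tr}F(L)\le\operatorname{Tr}F(T_\omega^\dagger T_\omega)$. With (6), this proves the first claim.

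For $H=\gamma G$,

$$\gamma\,\partial_\gamma\operatorname{Tr}F(L)=2\operatorname{Tr}[K^2F'(L)]-\omega\,\partial_\omega\operatorname{Tr}F(L).$$

Integration by parts gives

$$\gamma\frac d{d\gamma}\int\operatorname{Tr}F(L)\,d\omega=\int\operatorname{Tr}\big[F(L)+2K^2F'(L)\big]\,d\omega.\tag{27}$$

Work in an eigenbasis of $L$, with eigenvalues $y_j$, and let $F[y_j,y_k]$ be the divided difference. Concavity of $F'$ gives $F[y_j,y_k]\ge\frac12(F'(y_j)+F'(y_k))$. By the formula for the derivative of a matrix function [15],

$$-\partial_\omega\operatorname{Tr}[KF(L)]=\operatorname{Tr}F(L)+2\sum_{j,k}|K_{jk}|^2F[y_j,y_k]\ge\operatorname{Tr}\big[F(L)+2K^2F'(L)\big].$$

The left side integrates to zero, so (27) is nonpositive. This proves monotonicity of the mutual information. By (6), the capacity is a minimum of nonincreasing functions, and so it is nonincreasing too. ∎

### G. Proof of Corollary 5

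Let $\mathcal E_n$ be the space of $\mathbb C^N$-valued trigonometric polynomials with harmonics $e^{ik\Omega t}$, $|k|\le n$. The compression of $D_\omega$ to $\mathcal E_n$, taken for all real $\omega$, has the form (1) with loss matrix $I_{2n+1}\otimes\Gamma$.

Fix $r\le n$ and $|k|\le n-r$. Multiplication by $e^{ik\Omega t}$ maps $\mathcal E_r$ into $\mathcal E_n$, and

$$D_{\omega+k\Omega}\,e^{ik\Omega t}v=e^{ik\Omega t}D_\omega v.$$

By the min–max principle, the $j$th singular value of the compression at frequency $\omega+k\Omega$ is at most $s_j(D_\omega|_{\mathcal E_r})$, for $j\le\dim\mathcal E_r$. The function $\psi_\lambda$ is nonnegative and nonincreasing. Applying (11) and Identity 2 to the compression, we obtain

$$\frac{2(n-r)+1}{2\pi}\int_0^\Omega\sum_j\psi_\lambda\big(s_j(D_\omega|_{\mathcal E_r})\big)\,d\omega\le(2n+1)\operatorname{Tr}\hat\psi_\lambda(\Gamma).$$

Divide by $2n+1$ and let $n\to\infty$. Trigonometric polynomials form a core for $D_\omega$, so $s_j(D_\omega|_{\mathcal E_r})$ decreases to $s_j(D_\omega)$ as $r\to\infty$. Monotone convergence gives $J_{\psi_\lambda}\le\operatorname{Tr}\hat\psi_\lambda(\Gamma)$, and (6) completes the proof. ∎

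## IV. Numerical Results

The two-mode fiber (18) can be evaluated in closed form. With $b=a^2+d^2+h^2+\rho$, equation (19) and Identity 1 give

$$\mathcal I_\rho=g(\rho)-g(0),\qquad g(\rho)=\sqrt{2b-4h^2+2\sqrt{b^2-4d^2(a^2+h^2)}}\,.$$

For the reduced model, $d^2(a^2+h^2)$ is replaced by $d^2a^2$. Table I lists the values for $\Gamma=\operatorname{diag}(3,1)$ and $\rho=1$.

**Table I.** Mutual information in nats per unit time.

| $h$ | 0 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Model (1) | 0.5765 | 0.5574 | 0.5269 | 0.4944 | 0.4721 |
| Reduced model | 0.5765 | 0.5193 | 0.4682 | 0.4382 | 0.4268 |

Both rows decrease, as Theorem 3 and Proposition 4 require. The first tends to the value for the mean loss $2$, and the second to the value for the root-mean-square loss $\sqrt5$. The commutator in (3) thus remains significant under strong mixing.

Monotonicity in $\gamma$ can fail when $H_0$ is not scalar. Keep the same $\Gamma$ and take

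$$H_0=\begin{pmatrix}40&0\\0&-40\end{pmatrix},\qquad G=\begin{pmatrix}-10&1\\1&10\end{pmatrix}.$$

At $\gamma=4$ the two modes are in resonance and $\mathcal I_1\approx0.4944$. As $\gamma\to\infty$, the argument for (22) gives effective losses $2\pm10/\sqrt{101}$, and $\mathcal I_1$ tends to approximately $0.5753$.

## V. Conclusions

In the cavity model with fixed positive losses, identical leads and white receiver noise, no static or periodic coupling raises the all-frequency capacity above that of the uncoupled fiber. The infimum over static couplings is the capacity of a fiber with averaged losses, and strong GUE crosstalk comes within the gap (9) of it. The upper bound depends on the shape of the water-filling function. Among the figures of merit of Theorem 2, it holds exactly for those with $\hat\phi'$ concave.

We have proved that $\mathcal I_\rho(\Gamma,\gamma G)$ is monotone in $\gamma$ in both models, and that $C_P(\Gamma,\gamma G)$ is monotone in the reduced model of [1]. We have not proved that $C_P(\Gamma,\gamma G)$ is monotone when the commutator is kept, and we leave this question open.

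## Appendix: Identities

**Identity 1.** *Let $p$ and $q$ be monic polynomials of the same degree, with roots $a_k$ and $b_k$. Then*

$$\lim_{R\to\infty}\frac1\pi\int_{-R}^R\log\Big|\frac{p(\omega)}{q(\omega)}\Big|\,d\omega=\sum_k|\operatorname{Im}a_k|-\sum_k|\operatorname{Im}b_k| .$$

*Proof.* Factor $p$ and $q$, and use the elementary limit $\int_{-R}^R\log|1-a/\omega|\,d\omega\to\pi|\operatorname{Im}a|$. ∎

**Identity 2.** *For $s,\ell,\lambda>0$,*

$$\tau_\ell(s)=\int_0^\ell\log_+\Big(\frac rs\Big)\frac{4r\,dr}{\sqrt{\ell^2-r^2}},\qquad
\psi_\lambda(s)=\frac2{\pi\lambda}\int_0^{\sqrt\lambda}\tau_\ell(s)\frac{\ell\,d\ell}{\sqrt{\lambda-\ell^2}} .$$

*Proof.* All four expressions vanish for large $s$, so it suffices to apply $-s\,d/ds$. Both sides of the first identity give $4\sqrt{(\ell^2-s^2)_+}$. Both sides of the second give $2(1-s^2/\lambda)_+$, because

$$\int_\alpha^\beta\sqrt{\frac{y-\alpha}{\beta-y}}\,dy=\frac\pi2(\beta-\alpha).\qquad∎$$

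**Identity 3 (Abel inversion).** *Let $r>0$, and let $\phi$ be measurable and either nonnegative or integrable on $(r,\infty)$. Then*

$$\int_r^\infty\phi(s)\,ds=2r\int_r^\infty\frac{\hat\phi(x)\,dx}{x\sqrt{x^2-r^2}} .$$

*Proof.* Insert $\hat\phi(x)=\frac1\pi\int_x^\infty\phi(s)\,s\,(s^2-x^2)^{-1/2}ds$, exchange the integrals, and use

$$\int_r^s\frac{dx}{x\sqrt{(x^2-r^2)(s^2-x^2)}}=\frac\pi{2rs}.\qquad∎$$

## References

[1] A. Karadimitrakis, A. L. Moustakas, H. Hafermann and A. Mueller, "Optical fiber MIMO channel model and its analysis," arXiv:1604.02825, 2016.

[2] K.-P. Ho and J. M. Kahn, "Mode-dependent loss and gain: statistics and effect on mode-division multiplexing," *Opt. Express*, vol. 19, 2011.

[3] G. Baggio, V. Rutten, G. Hennequin and S. Zampieri, "Efficient communication over complex dynamical networks: The role of matrix non-normality," arXiv:1904.02447, 2019.

[4] A. Singh and T. Marzetta, "Shannon theory for wireless communication in a resonant chamber," arXiv:2311.07068, 2023.

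[5] Z. Kuang, D. A. B. Miller and O. D. Miller, "Bounds on the coupling strengths of communication channels and their information capacities," arXiv:2205.05150, 2022.

[6] D. S. Bernstein, "Inequalities for the trace of matrix exponentials," *SIAM J. Matrix Anal. Appl.*, vol. 9, 1988.

[7] A. Laptev and T. Weidl, "Sharp Lieb–Thirring inequalities in high dimensions," *Acta Math.*, vol. 184, pp. 87–111, 2000.

[8] S. Liu and Y. Lou, "Monotonicity of principal eigenvalue for elliptic operators with incompressible flow: A functional approach," arXiv:1709.05606, 2017.

[9] E. A. Jonckheere and L. M. Silverman, "A new set of invariants for linear systems: Application to reduced order compensator design," *IEEE Trans. Automat. Control*, vol. 28, 1983.

[10] E. M. Harrell II and J. Stubbe, "On trace identities and universal eigenvalue estimates for some partial differential operators," *Trans. Amer. Math. Soc.*, vol. 349, pp. 1797–1809, 1997.

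[11] J. Stubbe, "Universal monotonicity of eigenvalue moments and sharp Lieb–Thirring inequalities," arXiv:0810.1573, 2008.

[12] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[13] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[15] R. Bhatia, *Matrix Analysis*. Springer, 1997.
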